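\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\btau}{\boldsymbol{\tau}}

\begin{document}

\title{Higher-Order Asymptotics of Syndrome-based Fusion Rules in Heterogeneous Distributed Quickest Change Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies quickest change detection by a fixed number of independent heterogeneous sensors whose 1-bit CUSUM votes are combined by a monotone Boolean, or syndrome-based, rule. Li and Huang found the exponent of the average run length (ARL) to false alarm of such a rule and bounded the second-order term of its detection delay from both sides. We determine this term for every rule when the log-likelihood ratios have finite variances. When they are nonlattice with finite third moments, we obtain the leading constant of the ARL and an explicit formula for the delay whose error tends to zero. When they have densities and finite moments of all orders, we prove that the delay at ARL $\gamma$ has an asymptotic expansion to every order in powers of $(\log\gamma)^{-1/2}$. In each case, the smallest delay over all syndrome-based rules and all local thresholds is found with the same accuracy. For Gaussian mean shifts of unequal sizes, it follows that the customary thresholds, proportional to the Kullback-Leibler divergences, lose a delay of order $\sqrt{\log\gamma}$ against the best thresholds.
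\end{abstract}

\section{Introduction}

In quickest change detection (QCD), an observer must react to a change of distribution as early as possible while keeping false alarms rare. Page's cumulative sum (CUSUM) test \cite{Page} solves this problem under Lorden's criterion \cite{Lorden,Moustakides}. Its performance is known accurately: renewal theory gives the leading constant of its average run length (ARL) to false alarm, and its expected detection delay (EDD) up to a vanishing error \cite{Siegmund,TNB}.

Less is known in distributed QCD, where sensors report local decisions to a fusion center. Mei \cite{Mei} proved that the consensus rule is first-order optimal when the local thresholds are proportional to the Kullback-Leibler divergences (KLDs). Tartakovsky and Veeravalli \cite{TV} compared it with other ways of fusing local CUSUM decisions and found that first-order asymptotics can be a poor guide. For identical sensors, Banerjee and Fellouris \cite{BF} analyzed voting rules to second order, and Fellouris, Bayraktar and Lai \cite{FBL} treated unaffected and compromised sensors. The heterogeneous problem (HetDQCD) was studied by Sun et al.\ \cite{Sun} with unquantized anonymous data, and by Li and Huang \cite{LH23} with 1-bit feedback.

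The closest work is \cite{LH24}, where Li and Huang describe a fusion rule by its syndromes, the sets of simultaneous votes that trigger an alarm. Their main theorem gives the threshold for ARL $\gamma$ up to an error $o(\log\gamma)$. It also places the second-order coefficient of the EDD between those of two voting rules. As we will see, both bounds are strict unless the rule is itself a voting rule within a subset of the sensors.

We sharpen this theorem as follows. Throughout, the number of sensors is fixed, the sensors are independent, and the pre- and post-change distributions are mutually absolutely continuous. The remaining assumptions concern the log-likelihood ratios (LLRs).
\begin{itemize}
\item With finite variances, as in \cite{LH24}, we find the threshold up to $O(1)$ and the exact second-order coefficient of the EDD.
\item For nonlattice LLRs with finite third moments, we find the threshold and the EDD up to $o(1)$, with explicit constants.
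\item For LLRs with densities and finite moments of all orders, we prove that the EDD has an expansion to every order. The coefficients after the constant term are obtained as limits, not in closed form.
\item In each case, we minimize the EDD over all syndrome-based rules and all thresholds with the same accuracy.
\end{itemize}
To our knowledge, neither the constant term for general voting rules nor an expansion to all orders was known, even for identical sensors. The optimization concerns syndrome-based rules only. It does not cover fusion centers that accumulate messages over time, such as that of \cite{FM}.

Several ideas come from earlier work. The comparison of a vote with first and last crossing times is used in \cite{BF,LH23}. The min--max representation and the pivotal component belong to reliability theory \cite{BP}. The analysis of false alarms follows the regenerative approach to clustered extremes \cite{Rootzen}, and constants similar to ours occur for simultaneous exceedances of Gaussian processes \cite{DHJT}. Expansions for the distribution of one first-passage time appear in \cite{WK}. In multihypothesis testing, Dragalin, Tartakovsky and Veeravalli \cite{DTV} studied, up to a vanishing term, the mean time until several random walks all exceed a level. That problem corresponds to the delay for a single critical syndrome, without the reflection in the CUSUM statistic.

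Section~\ref{sec:bg} gives the model and the result of \cite{LH24}. Section~\ref{sec:main} states the main theorem. Section~\ref{sec:design} applies it to weighted voting and to optimal design. Section~\ref{sec:ex} evaluates the constants in two examples, and Section~\ref{sec:con} concludes. The proofs are in the appendices.

\section{Background}\label{sec:bg}

\subsection{Problem formulation}

The network consists of a fusion center and the sensors $\G=\{1,\dots,N\}$. The observations $X^i_t$ are independent over sensors and time. They have density $f_i$ for $t\le\nu$ and $g_i$ for $t>\nu$, where $f_i$ and $g_i$ define distinct, mutually absolutely continuous distributions. Groups of identical sensors, as in \cite{LH24}, are a special case. We write $P_\nu$ and $E_\nu$ for probability and expectation when the change time is $\nu$, with $\nu=\infty$ meaning no change. A stopping time $\rho$ is judged by
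\[
\mathrm{ARL}(\rho)=E_\infty[\rho],\qquad
\mathrm{EDD}(\rho)=\sup_{\nu\ge0}\operatorname{ess\,sup}E_\nu[(\rho-\nu)^+\mid\mathcal F_\nu],
\]
where $\mathcal F_\nu$ is generated by the observations up to time $\nu$. The aim is a small EDD subject to $\mathrm{ARL}(\rho)\ge\gamma$.

Let $Z^i_t=\log(g_i(X^i_t)/f_i(X^i_t))$ and $S^i_n=\sum_{t=1}^nZ^i_t$. Under $P_0$, let $\I_i$, $\sigma_i^2$ and $\mu_i$ be the mean, variance and third central moment of $Z^i_1$. Thus $\I_i>0$ is the KLD. Put $s_i=\sigma_i/\I_i>0$. We use three increasingly strong conditions, each imposed on all sensors.
\begin{itemize}
\item[(A1)] $E_0|Z^i_1|^2<\infty$.
\item[(A2)] $E_0|Z^i_1|^3<\infty$, and $Z^i_1$ is not concentrated on any set $a+d\mathbb Z$.
\item[(A3)] Under $P_0$, $Z^i_1$ has a Lebesgue density and finite moments of all orders.
\end{itemize}
A change in the mean or variance of a Gaussian distribution satisfies (A3). Two classical constants of a single sensor will appear:
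\begin{align*}
\beta_i&=E_0\Big[-\min_{n\ge0}S^i_n\Big]=\sum_{n\ge1}\frac1nE_0[(-S^i_n)^+],\\
\zeta_i&=\frac1{\I_i}\exp\Big\{-\sum_{n\ge1}\frac1n\big[P_0(S^i_n\le0)+P_\infty(S^i_n>0)\big]\Big\}.
\end{align*}
The standard normal distribution function and density are $\Phi$ and $\varphi$.

\subsection{Local CUSUM and syndromes}

Sensor $i$ computes $W^i_t=(W^i_{t-1}+Z^i_t)^+$ with $W^i_0=0$. It \emph{votes} at time $t$ if $W^i_t>h_i$, where $h_i\ge0$. (The variant of the recursion used in \cite{LH24} gives the same votes.) Let $\Omega$ be a family of subsets of $\G$, called \emph{syndromes}, that contains $\G$, excludes $\emptyset$, and is closed under taking supersets. Its minimal members are the \emph{critical syndromes}, and they form the family $\partial\Omega$. The syndrome-based rule is
\[
\rho_\Omega(\bh)=\inf\big\{t\ge1:\{i:W^i_t>h_i\}\in\Omega\big\}.
\]
The least favorable state at the change time is the one with all statistics at zero, so $\mathrm{EDD}(\rho_\Omega(\bh))=E_0[\rho_\Omega(\bh)]$ \cite{FBL}.

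The $M$ voting rule within $\mathcal D\subseteq\G$ has the syndromes $\Omega_{M,\mathcal D}=\{\omega:|\omega\cap\mathcal D|\ge M\}$. The consensus rule has the single syndrome $\G$. Let $G_i\sim N(0,s_i^2)$ be independent, and let $\xi_{M,\mathcal D}$ be the mean of the $M$th smallest of $G_i$, $i\in\mathcal D$. Define
\[
\I_\Omega=\min_{\omega\in\partial\Omega}\sum_{i\in\omega}\I_i,\qquad m_\Omega=\min_{\omega\in\partial\Omega}|\omega|.
\]
We quote the following result for comparison. Our proofs do not use it.

\begin{thm}[{\cite[Theorem 2]{LH24}}]\label{thm:old}
Assume (A1). Let $h_i=\I_ih_\gamma$, where $h_\gamma$ makes the ARL equal to $\gamma$. As $\gamma\to\infty$, $h_\gamma\sim\log\gamma/\I_\Omega$, and whenever $\Omega_{M,\mathcal D}\subseteq\Omega$,
\[
\xi_{m_\Omega,\G}+o(1)\le\frac{E_0[\rho_\Omega(\bh)]-h_\gamma}{\sqrt{h_\gamma}}\le\xi_{M,\mathcal D}+o(1).
\]
\end{thm}

\section{Expansions for Syndrome-based Fusion Rules}\label{sec:main}

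We consider thresholds of the form
\begin{equation}\label{eq:thr}
h_i=\I_i\big(h+b_i\sqrt h\big),\qquad \bb=(b_1,\dots,b_N)\in\mathbb R^N.
\end{equation}
Theorem~\ref{thm:old} concerns $\bb=\mathbf0$. Nonzero offsets will be needed for optimal design.

If each sensor $i$ started voting at time $x_i$ and never stopped, the alarm would be raised at time
\[
\Gamma_\Omega(\mathbf x)=\min_{\omega\in\partial\Omega}\max_{i\in\omega}x_i .
\]
Indeed, $\Gamma_\Omega(\mathbf x)\le t$ if and only if $\{i:x_i\le t\}\in\Omega$.

\begin{definition}
The \emph{pivotal sensor} is the almost surely unique index $J$ with $\Gamma_\Omega(\mathbf G+\bb)=G_J+b_J$. The \emph{delay constants} are
\[
\xi_\Omega(\bb)=E[G_J+b_J],\qquad \kappa_\Omega(\bb)=\frac12+E[q_J(G_J+b_J)],
\]
where
\begin{equation}\label{eq:q}
q_i(x)=\frac{x(x-b_i)}2-\frac{\mu_i}{6\I_i\sigma_i^2}\Big(\frac{(x-b_i)^2}{s_i^2}-1\Big)-\frac{2\beta_i}{\I_i}.
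\end{equation}
\end{definition}

Both constants are one-dimensional integrals. Let
\[
R_\Omega(\mathbf p)=\sum_{\omega\in\Omega}\prod_{i\in\omega}p_i\prod_{i\notin\omega}(1-p_i),\qquad
\Psi_i(x)=\Phi\Big(\frac{x-b_i}{s_i}\Big),\qquad\psi_i=\Psi_i'.
\]
Given $G_i+b_i=x$, sensor $i$ is pivotal exactly when the other sensors with values below $x$ form a syndrome with $i$ but not without it. This has probability $\partial_iR_\Omega(\bPsi(x))$. With $w_i=\psi_i\,\partial_iR_\Omega(\bPsi)$, we get
\begin{equation}\label{eq:int}
\xi_\Omega(\bb)=\sum_i\int xw_i(x)\,dx,\qquad
\kappa_\Omega(\bb)=\frac12+\sum_i\int q_i(x)w_i(x)\,dx .
\end{equation}
In particular, both are smooth functions of $\bb$.

\begin{definition}
Let $\mathsf e_1,\dots,\mathsf e_N$ be exponential variables with mean one, independent of each other and of the observations. The \emph{false alarm constant} of a nonempty set $\omega\subseteq\G$ is
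\begin{equation}\label{eq:C}
C_\omega=\Big(\prod_{i\in\omega}\zeta_i\Big)\,P_\infty\Big(\min_{i\in\omega}(\mathsf e_i+S^i_n)\le0\text{ for all }n\ge1\Big).
\end{equation}
We write $h_\omega=\sum_{i\in\omega}h_i$ and $\Lambda_\Omega(\bh)=\sum_{\omega\in\partial\Omega}C_\omega e^{-h_\omega}$.
\end{definition}

The probability in \eqref{eq:C} is the limiting chance that a false occurrence of $\omega$ is the last one in its cluster.

\begin{thm}\label{thm:main}
Let $\rho=\rho_\Omega(\bh)$ be any syndrome-based rule with thresholds \eqref{eq:thr}. The following hold as $h\to\infty$, uniformly for $\bb$ in bounded sets.
\begin{itemize}
\item[(a)] Under (A1),
\[
E_\infty[\rho]=\Theta\Big(\min_{\omega\in\partial\Omega}e^{h_\omega}\Big),\qquad
E_0[\rho]=h+\xi_\Omega(\bb)\sqrt h+o(\sqrt h).
\]
\item[(b)] Under (A2), every $C_\omega$ is positive, and
\[
E_\infty[\rho]=\frac{1+o(1)}{\Lambda_\Omega(\bh)},\qquad
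E_0[\rho]=h+\xi_\Omega(\bb)\sqrt h+\kappa_\Omega(\bb)+o(1).
\]
\item[(c)] Under (A3), there are smooth functions $\kappa_{\Omega,1},\kappa_{\Omega,2},\dots$ such that, for every integer $K\ge0$,
\begin{align*}
E_\infty[\rho]&=\frac{1+O(h^{-K})}{\Lambda_\Omega(\bh)},\\
E_0[\rho]&=h+\xi_\Omega(\bb)\sqrt h+\kappa_\Omega(\bb)+\sum_{j=1}^K\kappa_{\Omega,j}(\bb)h^{-j/2}+O\big(h^{-(K+1)/2}\big).
\end{align*}
\end{itemize}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:arl} for the ARL, and Appendices~\ref{app:edd} and~\ref{app:all} for the EDD.
\end{IEEEproof}

In the setting of Theorem~\ref{thm:old}, this gives the delay directly in terms of $\gamma$.

\begin{cor}\label{cor:gamma}
Let $h_i=\I_ih_\gamma$, where $h_\gamma$ makes the ARL equal to $\gamma$, and put $u=\log\gamma/\I_\Omega$. Let $C_\Omega$ be the sum of $C_\omega$ over the critical syndromes with $\sum_{i\in\omega}\I_i=\I_\Omega$. Let $\gamma\to\infty$. Under (A1), $h_\gamma=u+O(1)$ and the EDD is $u+\xi_\Omega(\mathbf0)\sqrt u+o(\sqrt u)$. Under (A2),
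\begin{align}
h_\gamma&=u+\frac{\log C_\Omega}{\I_\Omega}+o(1),\label{eq:hg}\\
E_0[\rho_\Omega(\bh)]&=u+\xi_\Omega(\mathbf0)\sqrt u+\kappa_\Omega(\mathbf0)+\frac{\log C_\Omega}{\I_\Omega}+o(1).\label{eq:eg}
\end{align}
Under (A3), the error in \eqref{eq:hg} is $O(u^{-K})$ for every $K$, and the error in \eqref{eq:eg} has an asymptotic expansion to every order in positive powers of $u^{-1/2}$.
\end{cor}
\begin{IEEEproof}
The ARL is finite and nondecreasing in $h$, so $h_\gamma\to\infty$. Under (A2), $\Lambda_\Omega(\bh)=C_\Omega e^{-\I_\Omega h}(1+O(e^{-ch}))$ for some $c>0$. Take logarithms in the ARL formulas of Theorem~\ref{thm:main} and substitute in the EDD formulas.
\end{IEEEproof}

\begin{remark}
Suppose that $\Omega\subsetneq\Omega'$ and $\omega\in\Omega'\setminus\Omega$. Then $\Gamma_{\Omega'}\le\Gamma_\Omega$, with strict inequality when $x_i<0$ on $\omega$ and $x_i>0$ off $\omega$. Hence $\xi_{\Omega'}(\mathbf0)<\xi_\Omega(\mathbf0)$. Apply this to $\Omega_{M,\mathcal D}\subseteq\Omega\subseteq\Omega_{m_\Omega,\G}$. The lower bound of Theorem~\ref{thm:old} is attained only if $\Omega=\Omega_{m_\Omega,\G}$, and the upper bound only if $\Omega=\Omega_{M,\mathcal D}$.
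\end{remark}

\begin{remark}
For one sensor, Theorem~\ref{thm:main}(b) reduces to the classical CUSUM approximations \cite{Siegmund,TNB}, and comparison with them gives $C_{\{i\}}=\I_i\zeta_i^2$.
\end{remark}

\section{Weighted Voting and Optimal Design}\label{sec:design}

The weighted $M$ voting rule of \cite{LH23,LH24} has $\Omega=\{\omega:\sum_{i\in\omega}\alpha_i\ge M\}$, where $\alpha_i=\I_i/\max_k\I_k$ and $0<M\le\sum_i\alpha_i$. Corollary~\ref{cor:gamma} applies to it, with $\I_\Omega$ the smallest subset sum of the KLDs that is at least $M\max_k\I_k$. In \eqref{eq:int},
\[
\partial_iR_\Omega(\mathbf p)=P\Big(M-\alpha_i\le\sum_{k\ne i}\alpha_kB_k<M\Big),
\]
where the $B_k$ are independent Bernoulli variables with means $p_k$. For $L$ groups of identical sensors with sizes $N_1,\dots,N_L$ and $\bb=\mathbf0$, this is a sum of at most $\prod_l(N_l+1)$ products of binomial probabilities. The bounds of \cite[Theorem 3]{LH24} are thus replaced by exact coefficients.

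We now allow both the rule and the thresholds to depend freely on $\gamma$. Define
\[
D^*(\gamma)=\inf\big\{E_0[\rho_\Omega(\bh)]:\ \Omega\text{ a family of syndromes},\ \bh\in[0,\infty)^N,\ E_\infty[\rho_\Omega(\bh)]\ge\gamma\big\}.
\]
Let $\I=\sum_i\I_i$ and $\mathcal B=\{\bb:\sum_i\I_ib_i=0\}$. Write $\xi_c$ and $\kappa_c$ for the delay constants of the consensus rule, so that $\xi_c(\bb)=E[\max_i(G_i+b_i)]$.

\begin{thm}\label{thm:opt}
Assume (A1). The function $\xi_c$ has a unique minimizer $\bb^*$ on $\mathcal B$. It is the only point of $\mathcal B$ with
\begin{equation}\label{eq:foc}
P\Big(G_i+b^*_i=\max_k(G_k+b^*_k)\Big)=\frac{\I_i}{\I}\quad\text{for all }i.
\end{equation}
With $u=\log\gamma/\I$ and $\gamma\to\infty$, we have $D^*(\gamma)=u+\xi_c(\bb^*)\sqrt u+o(\sqrt u)$. Under (A2),
\begin{equation}\label{eq:opt}
D^*(\gamma)=u+\xi_c(\bb^*)\sqrt u+\kappa_c(\bb^*)+\frac{\log C_\G}{\I}+o(1).
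\end{equation}
Both expansions are attained by the consensus rule with thresholds \eqref{eq:thr}, $\bb=\bb^*$ and a suitable $h$. Under (A3), the error in \eqref{eq:opt} has an asymptotic expansion to every order in positive powers of $u^{-1/2}$.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:opt}.
\end{IEEEproof}

By \eqref{eq:foc}, each sensor should cast the last vote with probability equal to its share of the total KLD. For Gaussian shifts, proportional thresholds violate this condition as soon as the sensors differ.

\begin{cor}\label{cor:gauss}
Let $f_i=N(0,1)$ and $g_i=N(m_i,1)$, where the $|m_i|$ are positive and not all equal. There is $c>0$ such that, for all large $\gamma$, every syndrome-based rule with thresholds proportional to the KLDs and ARL at least $\gamma$ has EDD at least $D^*(\gamma)+c\sqrt{\log\gamma}$.
\end{cor}
\begin{IEEEproof}
See Appendix~\ref{app:opt}.
\end{IEEEproof}

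\section{Numerical Examples}\label{sec:ex}

The numbers below are rounded evaluations of the formulas, not simulation results. We take $f_i=N(0,1)$ and $g_i=N(m_i,1)$, so $\I_i=m_i^2/2$, $s_i=2/|m_i|$ and $\mu_i=0$.

\emph{Case 1 (a rule that is not a voting rule within a subset).} Let $N=3$, $m_i=1$, $\bb=\mathbf0$ and $\partial\Omega=\{\{1,2\},\{3\}\}$. Theorem~\ref{thm:old} places the second-order coefficient in $[-3/\sqrt\pi,0]$. Here $G_J$ is the smallest of the $G_i$ with probability $1/3$ and their median otherwise, independently of the ordered values. The moments of Gaussian order statistics give
\[
\xi_\Omega(\mathbf0)=-\frac1{\sqrt\pi},\qquad\kappa_\Omega(\mathbf0)=\frac52-\frac{\sqrt3}\pi-4\beta_3 .
\]
Also $\beta_3\approx0.532$, $\zeta_3\approx0.560$ and $C_\Omega=\zeta_3^2/2$. With $u=2\log\gamma$, the EDD is $u-\sqrt{u/\pi}+c_0+O(u^{-1/2})$, where $c_0\approx-3.88$. At $\gamma=10^3$ the second-order term is about $-2.10$, so the constant term is the larger correction.

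\emph{Case 2 (optimal thresholds).} For $N=2$, put $s^2=s_1^2+s_2^2$ and $d=(b_1-b_2)/s$. Then $\xi_c(\bb)=b_1\Phi(d)+b_2\Phi(-d)+s\varphi(d)$, and \eqref{eq:foc} reads $\Phi(d)=\I_1/\I$. Therefore
\[
\xi_c(\mathbf0)=s\varphi(0),\qquad\xi_c(\bb^*)=s\,\varphi\big(\Phi^{-1}(\I_1/\I)\big).
\]
For $(m_1,m_2)=(0.35,1)$, the smallest and largest shifts simulated in \cite{LH24}, the coefficient falls from $2.42$ to $1.13$. The ratio $\xi_c(\bb^*)/\xi_c(\mathbf0)$ tends to zero as $\I_1/\I\to0$.

\section{Conclusions}\label{sec:con}

For nonlattice LLRs with finite third moments, we determined the tradeoff between delay and false alarms of every syndrome-based rule, and of the best such rule, up to a vanishing error. Under (A3), the expansions continue to all orders. The results are for a fixed network and $\gamma\to\infty$, so they are compatible with the advantage of weighted voting observed in \cite{LH24} at moderate $\gamma$. Networks that grow with $\gamma$, and the constant term for lattice LLRs, are not treated here.

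\appendices

\section{Classical Results Used in the Proofs}\label{app:facts}

Throughout the appendices, $\bb$ ranges over a bounded set and $h$ is large. The positive constants $c$ and $C$ may change from line to line and do not depend on $h$ or $\bb$. We drop the subscript from $\Gamma_\Omega$ and $R_\Omega$, and we drop the sensor index when only one sensor is involved.

Let $r=\max_i\int\sqrt{f_ig_i}\in(0,1)$. Both $E_0e^{-S_n/2}$ and $E_\infty e^{S_n/2}$ are at most $r^n$, so
\begin{equation}\label{eq:ch}
P_0(S_n\le0)\le r^n,\qquad P_\infty(x+S_n>0)\le e^{x/2}r^n .
\end{equation}
Let $\bar S=\sup_{n\ge0}S_n$ and $\tau(a)=\inf\{t:W_t>a\}$. We use four known facts.

\textbf{(F1)} For $x\ge0$, the quantity $e^xP_\infty(\bar S>x)$ lies in $[c,1]$ under (A1). As $x\to\infty$, it equals $\zeta+o(1)$ under (A2), and $\zeta+O(x^{-K})$ for every $K$ under (A3).

Indeed, it equals $E_0e^{-\varrho_x}$, where $\varrho_x$ is the overshoot of $S$ over $x$, and its limit is given in \cite[Ch.~VIII]{Siegmund}. The lower bound follows from Jensen's inequality and $E_0\varrho_x\le E_0Z_1^2/\I$ \cite{Lorden70}. Under (A3), the ascending ladder heights have a density and finite moments of all orders \cite[Ch.~3]{Gut}. The law of their residual lifetime $\varrho_x$ therefore converges in total variation faster than any power of $x$ \cite[Ch.~III]{Lindvall}.

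\textbf{(F2)} Under (A1) and $P_0$, $(\tau(a)-a/\I)/\sqrt{a/\I}$ converges in law to $N(0,s^2)$ as $a\to\infty$, and is uniformly integrable.

This holds for the first passage time of $S$ over $a$ \cite[Ch.~3]{Gut}. That time is at least $\tau(a)$, and Wald's identity bounds the mean difference by $(E_0\varrho_a+\beta)/\I$.

\textbf{(F3)} Under (A2), as $a\to\infty$,
\[
\sum_{n\ge0}P_0(S_n\le a)=\frac a\I+\frac{E_0Z_1^2}{2\I^2}+o(1),\qquad
E_0\tau(a)=\frac a\I+\frac{E_0Z_1^2}{2\I^2}-\frac{2\beta}\I+o(1).
\]
The first formula is the two-term renewal theorem \cite{Stone}. The second combines $\I E_0\tau(a)=a+\lim_xE_0\varrho_x-\beta+o(1)$ with $\lim_xE_0\varrho_x=E_0Z_1^2/(2\I)-\beta$ \cite[Chs.~2 and 8]{TNB}.

\textbf{(F4)} For real $a$, put $v=(n\I-a)/(\sigma\sqrt n)$. Under (A2), uniformly in $a$,
\begin{gather}
P_0(S_n>a)=\Phi(v)+\frac{\mu\,(v^2-1)}{6\sigma^3\sqrt n}\varphi(v)+o(n^{-1/2}),\label{eq:edge}\\
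|P_0(S_n>a)-\Phi(v)|\le Cn^{-1/2}(1+|v|)^{-3}.\label{eq:nag}
\end{gather}
Under (A3), there are polynomials $Q_j$ such that, for every $K$ and uniformly in $a$,
\begin{equation}\label{eq:edgeK}
P_0(S_n>a)=\Phi(v)+\varphi(v)\sum_{j=1}^Kn^{-j/2}Q_j(v)+O(n^{-(K+1)/2}).
\end{equation}
See \cite[Sec.~XVI.4]{Feller} for the Edgeworth expansions and \cite[Ch.~V]{Petrov} for \eqref{eq:nag}.

\section{Proof of Theorem~\ref{thm:main}: The ARL}\label{app:arl}

In this appendix there is no change. Let $U_\omega=\{\mathbf w:w_i>h_i\text{ for all }i\in\omega\}$ and $U=\bigcup_{\omega\in\partial\Omega}U_\omega$. Then $\rho$ is the first time that the Markov chain $\mathbf W_t=(W^i_t)_i$ enters $U$.

\emph{Step 1: regeneration.} The variable $W^i_t$ has the law of $\max_{n\le t}S^i_n$. Hence the stationary law $\pi$ of the chain is the product of the laws of the $\bar S^i$. We have $\pi(\{\mathbf0\})>0$, and \eqref{eq:ch} gives $P(\mathbf W_t=\mathbf0)=\pi(\{\mathbf0\})+O(r^t)$. By Kendall's theorem \cite[Theorem 15.1.1]{MT}, geometric convergence of a renewal sequence to a positive limit implies that the return time has an exponential moment. This applies to the return time $\eta$ of the chain to $\mathbf0$.

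Let $\theta$ be the probability that a cycle between visits to $\mathbf0$ enters $U$. It is positive because $\pi(U)>0$. By Wald's identity, the first such cycle ends at mean time $E\eta/\theta$. Its end exceeds $\rho$ by at most its length, whose mean is at most $(E\eta^2/\theta)^{1/2}$ by the Cauchy--Schwarz inequality. Thus
\begin{equation}\label{eq:reg}
E_\infty[\rho]=\frac{E\eta}\theta\big(1+O(\sqrt\theta)\big).
\end{equation}

Let $\mathbf V$ follow the same recursion with the same increments, but from an independent initial state $\mathbf V_0\sim\pi$. Then
\[
V^i_n=\max\{V^i_0+S^i_n,\ W^i_n\}.
\]
Let $\eta'=\inf\{n\ge1:\mathbf V_n=\mathbf0\}$, and let $\mathcal N$ count the times $1\le n<\eta'$ with $\mathbf V_n\in U$. The expected occupation measure of a cycle is $E\eta\cdot\pi$. By the Markov property, $E\eta\cdot P(\mathbf V_0\in U,\ \mathcal N<k)$ is therefore the mean number of visits to $U$ in a cycle that are followed by fewer than $k$ further visits in that cycle. A cycle that enters $U$ has between $1$ and $k$ such visits. Hence, for every $k\ge1$,
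\begin{equation}\label{eq:last}
\frac\theta{E\eta}=P(\mathbf V_0\in U,\ \mathcal N=0)\ge\frac1kP(\mathbf V_0\in U,\ \mathcal N<k).
\end{equation}

\emph{Step 2: one critical syndrome.} Fix $\omega\in\partial\Omega$, and let $P^\omega$ denote probability given $\mathbf V_0\in U_\omega$. Under $P^\omega$, the excesses $O_i=V^i_0-h_i$, $i\in\omega$, are independent, and $P^\omega(O_i>x)\le Ce^{-x}$ by (F1). The coordinates outside $\omega$ remain stationary. Let $\mathcal N_\omega$ count the times $n\ge1$ at which
\begin{equation}\label{eq:free}
O_i+S^i_n>0\quad\text{for all }i\in\omega .
\end{equation}
We claim that
\begin{equation}\label{eq:NN}
P^\omega(\mathcal N\ne\mathcal N_\omega)=O(e^{-ch}).
\end{equation}
Put $n_1=\lceil h^2\rceil$ and consider three events.
\begin{itemize}
\item[(i)] $V^i_0+S^i_n>0$ for some $i\in\G$ and $n\ge n_1$. By \eqref{eq:ch}, this has probability at most $Ce^{Ch}r^{n_1}$.
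\item[(ii)] $\mathbf W$ does not visit $\mathbf0$ during $[n_1,2n_1]$. Splitting according to the last earlier visit bounds the probability by $n_1P(\eta>n_1)$.
\item[(iii)] For some $1\le n\le2n_1$, either $W^i_n>h_i$ for an $i\in\omega$, or $V^i_n>h_i$ for an $i\notin\omega$. By (F1), this has probability at most $2n_1\sum_ie^{-h_i}$.
\end{itemize}
All three probabilities are $O(e^{-ch})$. Suppose that none of the events occurs. Then $\mathbf V_n=\mathbf W_n$ for $n\ge n_1$, so $\eta'\le2n_1$. For $1\le n\le2n_1$, only coordinates of $\mathbf V_n$ in $\omega$ can exceed their thresholds, and coordinate $i\in\omega$ does so exactly when $O_i+S^i_n>0$. Since $\omega$ is critical, $\mathbf V_n\in U$ is then equivalent to \eqref{eq:free}.

It remains to see that \eqref{eq:free} fails for $n\ge\eta'$. If $n\ge n_1$, it would imply (i). If $\eta'\le n<n_1$, it would imply (iii), because $\mathbf V$ and $\mathbf W$ coincide from time $\eta'$ on. This proves \eqref{eq:NN}.

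\emph{Step 3: part (a).} By \eqref{eq:last} and (F1), $\theta/E\eta\le\pi(U)\le\sum_{\omega\in\partial\Omega}e^{-h_\omega}$. For the other direction, \eqref{eq:ch} gives $E^\omega\mathcal N_\omega\le E^\omega[e^{O_i/2}]\sum_nr^n\le C$, where $i$ is any member of $\omega$. By \eqref{eq:NN} and Markov's inequality, there is a fixed $k$ with $P^\omega(\mathcal N<k)\ge1/2$. Then \eqref{eq:last} gives $\theta/E\eta\ge\pi(U_\omega)/(2k)\ge ce^{-h_\omega}$ for every critical $\omega$. Now apply \eqref{eq:reg}.

\emph{Step 4: parts (b) and (c).} Let
\[
\Delta=\max_i\sup_{x\ge h_i}\big|e^xP_\infty(\bar S^i>x)-\zeta_i\big| .
\]
Then $\pi(U_\omega)=e^{-h_\omega}(\prod_{i\in\omega}\zeta_i+O(\Delta))$, and the distribution function of $O_i$ is uniformly within $O(\Delta)$ of that of $\mathsf e_i$. When all other variables are fixed, the event $\{\mathcal N_\omega=0\}$ has the form $\{O_i\le t\}$ with $t\in[-\infty,\infty]$. We can therefore replace the $O_i$ by the $\mathsf e_i$, one at a time, at a cost of $O(\Delta)$ each. With \eqref{eq:NN}, this gives
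\[
P(\mathbf V_0\in U_\omega,\ \mathcal N=0)=e^{-h_\omega}\big(C_\omega+O(\Delta+e^{-ch})\big).
\]
A critical syndrome $\omega'\ne\omega$ contains a sensor outside $\omega$, so $\pi(U_\omega\cap U_{\omega'})\le e^{-h_\omega-ch}$. Bonferroni's inequalities and \eqref{eq:last} yield
\[
\frac\theta{E\eta}=\sum_{\omega\in\partial\Omega}e^{-h_\omega}\big(C_\omega+O(\Delta+e^{-ch})\big).
\]
By (F1), $\Delta=o(1)$ under (A2), and $\Delta=O(h^{-K})$ for every $K$ under (A3). Taking $\partial\Omega=\{\omega\}$ and comparing with Step 3 shows that $C_\omega>0$. The ARL formulas now follow from \eqref{eq:reg}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}: The EDD in Parts (a) and (b)}\label{app:edd}

In this appendix and the next we work under $P_0$. Let $\tau_i$ be the time of the first vote of sensor $i$, and let $\btau=(\tau_i)_i$. We first show that withdrawn votes do not affect the constant term.

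\begin{lemma}\label{lem:latch}
Under (A1), $E[\rho]=E[\Gamma(\btau)]+o(1)$.
\end{lemma}
\begin{IEEEproof}
Let $D_i=1+\max\{n\ge0:S^i_{\tau_i+n}\le S^i_{\tau_i}\}$ and $D=\max_iD_i$. By the strong Markov property, the $2N$ variables $\tau_i$, $D_i$ are independent. By \eqref{eq:ch}, $P(D_i>n)\le r^n/(1-r)$. Sensor $i$ votes at every time from $\tau_i+D_i$ on, so
\[
\Gamma(\btau)\le\rho\le\Gamma(\btau)+D .
\]
We have $\Gamma(\btau)=\tau_j$ for some $j$. If $\rho>\tau_j$, then some sensor $i\ne j$ has already voted but does not vote at time $\tau_j$. This requires $\tau_i\le\tau_j<\tau_i+D_i$. Consequently,
\[
0\le E[\rho]-E[\Gamma(\btau)]\le\sum_{i\ne j}E\big[D\,\mathbf1\{\tau_i\le\tau_j<\tau_i+D_i\}\big]\le N^2E[D^2]\max_{j,n}P(\tau_j=n).
\]
The maximum tends to zero because the limit law in (F2) is continuous.
\end{IEEEproof}

By (F2), $(\btau-h\mathbf1)/\sqrt h-\bb$ converges in law to $\mathbf G$ and is uniformly integrable. The map $\Gamma$ is Lipschitz, and $\Gamma(h\mathbf1+\sqrt h\,\mathbf x)=h+\sqrt h\,\Gamma(\mathbf x)$. With Lemma~\ref{lem:latch}, this proves part (a). The argument also applies along any convergent sequence of offsets $\bb$, which gives the uniformity.

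For part (b), we need an expansion of the law of $\tau_i$ whose errors remain small after summation over time. Put $x_n=(n-h)/\sqrt h$.

\begin{lemma}\label{lem:l1}
Under (A2), for every sensor $i$,
\[
\sum_{n\ge0}\Big|P(\tau_i\le n)-\Psi_i(x_n)+h^{-1/2}\psi_i(x_n)q_i(x_n)\Big|\to0 .
\]
\end{lemma}
\begin{IEEEproof}
Drop the index $i$ and let $a=\I(h+b\sqrt h)$ be the threshold. Write $x=x_n$ and $z=(x-b)/s$, so that $\varphi(z)=s\psi(x)$. The standardized argument in (F4) is $v=z(1+x/\sqrt h)^{-1/2}$. Fix $x_0>1+2|b|$.

\emph{Step 1: the random walk.} For $|x|\le x_0$, we have $v=z-zx/(2\sqrt h)+O(1/h)$. By \eqref{eq:edge} and \eqref{eq:q}, uniformly in this range,
\[
P(S_n>a)=\Psi(x)-h^{-1/2}\psi(x)\big(q(x)+2\beta/\I\big)+o(h^{-1/2}).
\]
There are $O(\sqrt h)$ such $n$, so these errors sum to $o(1)$.

For $|x|>x_0$, \eqref{eq:nag} gives $|P(S_n>a)-\Phi(v)|\le Cn/|n-h|^3$. These bounds sum to at most $C(x_0^{-2}+h^{-1/2})$. If also $h/2\le n\le2h$, the mean value theorem gives $|\Phi(v)-\Phi(z)|\le Ch^{-1/2}x^2e^{-cx^2}$. The remaining $n$ contribute $O(e^{-ch})$ to $\sum_n|\Phi(v)-\Phi(z)|$, where $v=-\infty$ for $n=0$. The constants here do not depend on $x_0$. Letting first $h\to\infty$ and then $x_0\to\infty$, we obtain
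\begin{equation}\label{eq:walk}
\sum_{n\ge0}\Big|P(S_n>a)-\Psi(x_n)+h^{-1/2}\psi(x_n)\big(q(x_n)+2\beta/\I\big)\Big|\to0 .
\end{equation}

\emph{Step 2: reflection and earlier crossings.} Let
\[
d_n=P(\tau\le n)-P(S_n>a),\qquad \hat d_n=\frac{2\beta\,\psi(x_n)}{\I\sqrt h}.
\]
Since $W_n\ge S_n$, we have $d_n=P(\tau\le n,\ S_n\le a)\ge0$. Both $\sum_nd_n$ and $\sum_n\hat d_n$ tend to $2\beta/\I$, the first by (F3) and the second as a Riemann sum.

Fix $\ell\ge1$. For $n>2\ell$, put
\[
A=-\min_{0\le k\le\ell}S_k,\qquad B=\max_{0\le k\le\ell}(S_{n-k}-S_n),\qquad Y=S_{n-\ell}-S_\ell,\qquad Y'=S_n-Y .
\]
The triple $(A,B,Y')$ is independent of $Y$, and its law does not depend on $n$. Since $\max_{t\le n}W_t\ge S_n+A+B$,
\[
d_n\ge P(a-Y'-A-B<Y\le a-Y').
\]
Condition on $(A,B,Y')$ and apply \eqref{eq:edge} to $Y$ at both endpoints. The conditional probability is $(A+B)\psi(x)/(\I\sqrt h)+o(h^{-1/2})$, uniformly for $|x|\le x_0$ and $(A,B,Y')$ in a bounded set. Both $EA$ and $EB$ increase to $\beta$ as $\ell\to\infty$. Taking the bounded set and then $\ell$ large, we find
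\[
\liminf_{h\to\infty}\ \inf_{|x_n|\le x_0}\sqrt h\,(d_n-\hat d_n)\ge0 .
\]
For $|x_n|>x_0$ we use $(\hat d_n-d_n)^+\le\hat d_n$. As $x_0$ is arbitrary, $\sum_n(\hat d_n-d_n)^+\to0$. As in Scheff\'e's lemma,
\[
\sum_n|d_n-\hat d_n|=2\sum_n(\hat d_n-d_n)^++\sum_n(d_n-\hat d_n)\to0 .
\]
Together with \eqref{eq:walk}, this proves the lemma.
\end{IEEEproof}

Let $F_i(n)=P(\tau_i\le n)$. By independence, $E[\Gamma(\btau)]=\sum_{n\ge0}[1-R(\mathbf F(n))]$. By Lemma~\ref{lem:l1}, the differences $F_i(n)-\Psi_i(x_n)$ tend to zero uniformly in $n$ and have a bounded absolute sum. Their squares therefore sum to $o(1)$. A first-order Taylor expansion of the polynomial $R$ and Lemma~\ref{lem:l1} give
\begin{equation}\label{eq:two}
E[\Gamma(\btau)]=\sum_{n\ge0}\big[1-R(\bPsi(x_n))\big]+\frac1{\sqrt h}\sum_{n\ge0}\sum_iw_i(x_n)q_i(x_n)+o(1).
\end{equation}
The second term is a Riemann sum and equals $\kappa_\Omega(\bb)-1/2+o(1)$ by \eqref{eq:int}.

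For the first term, let $g(t)=1-R(\bPsi((t-h)/\sqrt h))$. This is the probability that $h+\sqrt h\,\Gamma(\mathbf G+\bb)$ exceeds $t$. Up to errors $O(e^{-ch})$, we have $\int_0^\infty g=h+\xi_\Omega(\bb)\sqrt h$, $g(0)=1$, and $g^{(k)}(0)=0$ for each $k\ge1$. Also $\int|g^{(k)}|=O(h^{-(k-1)/2})$. The Euler--Maclaurin formula gives, for every $K$,
\begin{equation}\label{eq:EM}
\sum_{n\ge0}\big[1-R(\bPsi(x_n))\big]=h+\xi_\Omega(\bb)\sqrt h+\frac12+O(h^{-K}).
\end{equation}
Part (b) follows from Lemma~\ref{lem:latch}, \eqref{eq:two} and \eqref{eq:EM}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}: The EDD in Part (c)}\label{app:all}

Lemma~\ref{lem:latch} is too crude beyond the constant term, so we expand $P(\rho\le n)$ directly. We keep the first and last $\ell$ increments of each walk exactly, and apply \eqref{eq:edgeK} to the sum of the others. We then show that the resulting coefficients converge as $\ell\to\infty$.

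Fix $K\ge1$ and put $\epsilon=h^{-1/2}$. The letter $d$ denotes exponents that depend only on $K$ and $N$, and $\delta\in(0,1/4]$ will be chosen in Step 4. A quantity is \emph{negligible} if it is $O(h^{-k})$ for every $k$.

\emph{Step 1: remote times.} We have
\[
P(\rho>n)\le\sum_iP(S^i_n\le h_i),\qquad
P(\rho\le n)\le\sum_i\sum_{0\le t'<t\le n}P(S^i_t-S^i_{t'}>h_i).
\]
Under (A3), $E|S^i_n-n\I_i|^{2p}\le C_pn^p$ for every integer $p\ge1$. By Markov's inequality, the first bound is $O(n^p(n-h)^{-2p})$ when $x_n>h^\delta$, and the second is $O(h^{2-2p\delta})$ when $x_n<-h^\delta$. Since $p$ is arbitrary and the distribution function $R(\bPsi(x))$ has Gaussian tails, the sum of $|P(\rho\le n)-R(\bPsi(x_n))|$ over $|x_n|>h^\delta$ is negligible.

In Steps 2--4, let $x=x_n$ satisfy $|x|\le h^\delta$, and let $1\le\ell\le h^\delta$.

\emph{Step 2: a finite window.} Let $A_i=-\min_{0\le j\le\ell}S^i_j$, and define the event
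\[
\mathcal E=\big\{\{i:S^i_{n-k}+A_i>h_i\}\in\Omega\text{ for some }0\le k\le\ell\big\}.
\]
Suppose that $S^i_j>0$ and $S^i_n>S^i_{n-j}$ for all $i$ and all $\ell<j\le n$. The first condition gives $W^i_t=S^i_t+A_i$ for $n-\ell\le t\le n$. The second shows that a sensor that votes before time $n-\ell$ also votes at time $n$. In this case $\mathcal E$ occurs if and only if $\rho\le n$. By \eqref{eq:ch},
\begin{equation}\label{eq:win}
|P(\rho\le n)-P(\mathcal E)|\le\frac{2Nr^\ell}{1-r}.
\end{equation}

\emph{Step 3: conditioning on the two ends.} Put $Y_i=S^i_{n-\ell}-S^i_\ell$ and $y_{ik}=S^i_{n-k}+A_i-Y_i$ for $0\le k\le\ell$. The array $\mathbf y=(y_{ik})$ is a function of the first and last $\ell$ increments of the walks. It is independent of $(Y_i)_i$, its law depends only on $\ell$, and $E\max_{i,k}|y_{ik}|^p\le C_p\ell^p$ for every $p\ge1$.

Given $\mathbf y$, the points $h_i-y_{ik}$ cut the axis of $Y_i$ into at most $\ell+2$ intervals, on each of which all the indicators $\mathbf1\{Y_i>h_i-y_{ik}\}$ are constant. So $\mathcal E$ is a disjoint union of at most $(\ell+2)^N$ products of intervals. Let $p_i(y)=P(Y_i>h_i-y)$. The probability of each interval is a difference of two of the numbers $0$, $1$, $p_i(y_{ik})$. By independence,
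\begin{equation}\label{eq:poly}
P(\mathcal E\mid\mathbf y)=\Pi_{\mathbf y}\big((p_i(y_{ik}))_{i,k}\big),
\end{equation}
where $\Pi_{\mathbf y}$ is a polynomial of degree at most $N$ whose coefficients have absolute sum at most $(2\ell+4)^N$. This polynomial is determined by $\Omega$ and the ordering of the entries in each row of $\mathbf y$. In particular, it does not involve $h$, $n$ or $\bb$.

Suppose that, for each $i$, all the variables of sensor $i$ are given a common value $t_i$. Then the bounded intervals receive weight zero, and the two unbounded intervals receive weights $t_i$ and $1-t_i$. On these two intervals, the indicators of sensor $i$ are all one and all zero, respectively. Hence $\Pi_{\mathbf y}$ takes the value $R(\mathbf t)$.

\emph{Step 4: expansion for a given window.} The variable $Y_i$ is a sum of $n-2\ell$ increments. When \eqref{eq:edgeK} is applied to $p_i(y)$, the relevant quantities are
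\[
(n-2\ell)^{-1/2}=\frac{\epsilon}{\sqrt{1+\epsilon x-2\ell\epsilon^2}},\qquad
v=\frac{(x-b_i)/s_i+\epsilon(y-2\ell\I_i)/\sigma_i}{\sqrt{1+\epsilon x-2\ell\epsilon^2}} .
\]
Apply Taylor's theorem in $\epsilon$ at $0$, holding $x$, $y$ and $\ell$ fixed. The functions $\Phi$ and $\varphi Q_j$ have bounded derivatives of all orders. Since $|\epsilon x|+2\ell\epsilon^2\le1/2$, the $\epsilon$-derivatives of the two displayed quantities are bounded by polynomials in $|x|$, $|y|$ and $\ell$. So there are polynomials $Q_{ij}$ such that, for all real $y$,
\[
p_i(y)=\Psi_i(x)+\psi_i(x)\sum_{j=1}^K\epsilon^jQ_{ij}(x,b_i,y,\ell)+O\big(\epsilon^{K+1}(\ell+|x|+|y|)^d\big).
\]
Substitute this in \eqref{eq:poly}, collect powers of $\epsilon$, and average over $\mathbf y$. By Step 3, after enlarging $d$,
\begin{equation}\label{eq:PE}
P(\mathcal E)=R(\bPsi(x))+\sum_{j=1}^K\epsilon^jH_{j,\ell}(x,\bb)+O\big(\epsilon^{K+1}(\ell+|x|)^d\big).
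\end{equation}
Each $H_{j,\ell}$ is a linear combination of a finite family of functions that does not depend on $\ell$ or $h$. The coefficients do not depend on $h$, $x$ or $\bb$, and are $O(\ell^d)$. Each function in the family is a monomial in $(x,\bb)$ times a product of factors $\Psi_i(x)$ and $\psi_i(x)$, with at least one factor $\psi_i(x)$.

Such a function and all its derivatives have Gaussian decay in $x$, and its integral over $x$ is smooth in $\bb$. By the Euler--Maclaurin formula, the sum of $H_{j,\ell}(x_n,\bb)$ over $|x_n|\le h^\delta$ therefore differs negligibly from $\epsilon^{-1}\int H_{j,\ell}(x,\bb)\,dx$.

Choose $\delta=1/(4d+4)$. There are $O(\epsilon^{-1}h^\delta)$ indices with $|x_n|\le h^\delta$, so the errors in \eqref{eq:PE} sum to $O(\epsilon^Kh^{(d+1)\delta})=O(\epsilon^{K-1/2})$. Now use $E[\rho]=\sum_{n\ge0}[1-P(\rho\le n)]$ together with Step 1, \eqref{eq:win}, \eqref{eq:PE} and \eqref{eq:EM}. Uniformly for $1\le\ell\le h^\delta$, we obtain
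\begin{equation}\label{eq:T}
E[\rho]-h-\xi_\Omega(\bb)\sqrt h=T_\ell(\epsilon,\bb)+O\big(\epsilon^{K-1/2}+hr^\ell\big),
\end{equation}
where
\[
T_\ell(\epsilon,\bb)=\frac12-\sum_{j=1}^K\epsilon^{j-1}\int H_{j,\ell}(x,\bb)\,dx .
\]
This is a polynomial in $\epsilon$ of degree at most $K-1$. Its coefficients lie in a finite-dimensional space $\mathcal S$ of smooth functions of $\bb$, and $\mathcal S$ does not depend on $\ell$.

\emph{Step 5: removing the window.} The left side of \eqref{eq:T} does not involve $\ell$. Put $\epsilon_\ell=r^{\ell/(K+2)}$, and let $h$ range over the values for which $\epsilon\in[\epsilon_\ell/2,\epsilon_\ell]$. For large $\ell$, these values satisfy $\ell+1\le h^\delta$ and $hr^\ell\le4\epsilon_\ell^K$. Applying \eqref{eq:T} with $\ell$ and with $\ell+1$ gives
\[
\sup_{1/2\le t\le1}\big|T_{\ell+1}(t\epsilon_\ell,\bb)-T_\ell(t\epsilon_\ell,\bb)\big|\le C\epsilon_\ell^{K-1/2}.
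\]
All norms on the polynomials in $t$ of degree at most $K-1$ are equivalent. So the coefficient of $\epsilon^j$ in $T_{\ell+1}-T_\ell$ is $O(\epsilon_\ell^{K-1/2-j})=O(\epsilon_\ell^{1/2})$.

These bounds decrease geometrically. Hence the coefficients of $T_\ell$ converge, with error $O(\epsilon_\ell^{1/2})$ uniformly on each bounded set of $\bb$, to those of a polynomial $T_\infty$. The limits belong to $\mathcal S$, so they are smooth. Taking $\ell=\lceil(\log h)^2\rceil$ in \eqref{eq:T} yields
\[
E[\rho]=h+\xi_\Omega(\bb)\sqrt h+T_\infty(\epsilon,\bb)+O(\epsilon^{K-1/2}).
\]
The coefficients of an asymptotic expansion are unique. They therefore do not depend on $K$, and the constant one is $\kappa_\Omega(\bb)$ by part (b). Since $K$ is arbitrary, truncating a longer expansion gives the remainder stated in part (c). \hfill$\blacksquare$

\section{Proofs of Theorem~\ref{thm:opt} and Corollary~\ref{cor:gauss}}\label{app:opt}

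In this appendix $\I=\sum_i\I_i$ and $u=\log\gamma/\I$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:opt}]
\emph{Step 1: the minimizer.} For the consensus rule, $\partial_i\xi_c(\bb)=P(J=i)=\int\psi_i\prod_{k\ne i}\Psi_k\,dx$. For $j\ne i$, it follows that $\partial_j\partial_i\xi_c=-c_{ij}$, where
\[
c_{ij}=\int\psi_i\psi_j\prod_{k\ne i,j}\Psi_k\,dx>0 .
\]
The first derivatives sum to one, so the Hessian has the quadratic form $\sum_{i<j}c_{ij}(v_i-v_j)^2$. This form is positive definite on $\mathcal B$. Moreover $\xi_c(\bb)\ge\max_ib_i$, which tends to infinity as $|\bb|\to\infty$ in $\mathcal B$. Hence $\xi_c$ has a unique minimizer on $\mathcal B$. It is the only point of $\mathcal B$ at which the gradient is proportional to $(\I_i)_i$, and this is condition \eqref{eq:foc}.

\emph{Step 2: reduction to consensus with bounded offsets.} Call a design $(\Omega,\bh)$ feasible if its ARL is at least $\gamma$. By Theorem~\ref{thm:main}(a), the consensus rule with $\bb=\mathbf0$ and a suitable $h=u+O(1)$ is feasible. So there is a constant $c_1$ such that only feasible designs with EDD at most $u+c_1\sqrt u$ need to be considered. Take such a design and write $a_i=h_i/\I_i$.

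By Theorem~\ref{thm:main}(a), we can fix $c_2>0$ so that the rule $\Omega_{1,\G}$ with thresholds $\I_i(u+c_2\sqrt u)$ has EDD above $u+c_1\sqrt u$ for large $\gamma$. If every critical syndrome of $\Omega$ contained a sensor with $a_i\ge u+c_2\sqrt u$, our design would never stop before that rule, which is impossible. Hence some $\omega\in\partial\Omega$ has $a_i<u+c_2\sqrt u$ for all $i\in\omega$.

Fix $c_3>c_2\I/\min_i\I_i$, and let $a_i'=\max\{a_i,u-c_3\sqrt u\}$ for $i\in\omega$. The consensus rule on $\omega$ with thresholds $\I_ia_i'$ never stops before our design, so it is feasible. Its offsets relative to $h=u$ are bounded. Theorem~\ref{thm:main}(a) therefore gives
\[
\I u=\log\gamma\le\sum_{i\in\omega}\I_ia_i'+O(1).
\]
For large $\gamma$ this forces $\omega=\G$. Since $\omega$ is critical, $\Omega=\{\G\}$. By the choice of $c_3$, the inequality also excludes $a'_i=u-c_3\sqrt u$ for each $i$. Hence $a_i=u+O(\sqrt u)$ for all $i$. With $h=\sum_ih_i/\I$, the thresholds have the form \eqref{eq:thr}, where $h=u+O(\sqrt u)$ and $\bb$ lies in a fixed closed ball $\mathcal B_0$ of $\mathcal B$. We enlarge $\mathcal B_0$ so that $\bb^*$ is in its relative interior.

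\emph{Step 3: optimization.} For $\bb\in\mathcal B_0$, we have $h_\G=\I h$. Put $\hat h=u$ under (A1), and $\hat h=u+(\log C_\G)/\I$ under (A2) or (A3). By Theorem~\ref{thm:main}, there is $e_\gamma\ge0$, independent of $\bb\in\mathcal B_0$, such that $h\ge\hat h-e_\gamma$ is necessary for feasibility and $h\ge\hat h+e_\gamma$ is sufficient. In the three cases, $e_\gamma$ is $O(1)$, $o(1)$, and $O(u^{-K})$ for every $K$, respectively. For large $h$, all the thresholds, and hence the EDD, are nondecreasing in $h$. So $D^*(\gamma)$ lies between the infima over $\mathcal B_0$ of the EDD at $h=\hat h-e_\gamma$ and at $h=\hat h+e_\gamma$.

Under (A1), the claim now follows from Theorem~\ref{thm:main}(a) and Step 1. Under (A2), with $\epsilon=\hat h^{-1/2}$,
\[
D^*(\gamma)=\hat h+\epsilon^{-1}\min_{\bb\in\mathcal B_0}\big[\xi_c(\bb)+\epsilon\kappa_c(\bb)\big]+o(1).
\]
As $\epsilon\to0$, every minimizer tends to $\bb^*$. Since $\kappa_c$ is continuous, the minimum is $\xi_c(\bb^*)+\epsilon\kappa_c(\bb^*)+o(\epsilon)$. This proves \eqref{eq:opt}. In both cases the design with $h=\hat h+e_\gamma$ and $\bb=\bb^*$ attains the expansion.

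Under (A3), for every $K$,
\[
D^*(\gamma)=\hat h+\epsilon^{-1}\min_{\bb\in\mathcal B_0}\Big[\xi_c(\bb)+\epsilon\kappa_c(\bb)+\sum_{j=1}^K\epsilon^{j+1}\kappa_{\{\G\},j}(\bb)\Big]+O(\epsilon^{K+1}).
\]
The bracket is smooth in $(\bb,\epsilon)$, its minimizers tend to $\bb^*$, and its Hessian on $\mathcal B$ is positive definite at $(\bb^*,0)$. By the implicit function theorem, the minimizer is unique and smooth in $\epsilon$ near $0$. The minimum is then smooth in $\epsilon$ as well. Its Taylor expansion, rewritten in powers of $u^{-1/2}$, proves the last assertion.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:gauss}]
Choose $i$ and $j$ with $\I_i<\I_j$. Since $s_k^2=2/\I_k$, we have $s_i>s_j$. For the consensus rule with $\bb=\mathbf0$, $P(J=i)$ is the probability that the centered Gaussian vector $(G_i-G_k)_{k\ne i}$ has only positive coordinates. Its correlations are $t_kt_{k'}$, where $t_k=s_i/(s_i^2+s_k^2)^{1/2}$. Exchanging the roles of $i$ and $j$ decreases each of these factors.

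By Slepian's inequality \cite{Slepian}, the positive orthant probability of a centered Gaussian vector is nondecreasing in the correlations. Thus $P(J=i)\ge P(J=j)$, so $\bb=\mathbf0$ violates \eqref{eq:foc}. It follows that $\xi_c(\mathbf0)>\xi_c(\bb^*)$.

By Theorem~\ref{thm:main}(a), a feasible consensus rule with proportional thresholds has EDD at least $u+\xi_c(\mathbf0)\sqrt u+o(\sqrt u)$. Each of the finitely many other rules has $\I_\Omega<\I$, so with proportional thresholds it loses a delay of order $\log\gamma$. Comparison with Theorem~\ref{thm:opt} completes the proof.
\end{IEEEproof}

\end{document}
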